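\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\nn}{\mathcal{NN}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cnu}{\check{\boldsymbol{\nu}}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\inc}{\mathrm{inc}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
\textbf{\Large Universal approximation of isotropic polyconvex energies by neural
networks -- a short proof for incompressible and compressible materials}\\[1em]
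Claude. Autonomous unpublished manuscript
\end{center}

\noindent Abstract:
Geuken, Kurzeja, Wiedemann, Zlati\'c, \v{C}ana\dj{}ija and Mosler showed that
incompressible Convex Signed Singular Value Neural Networks (inc-CSSV-NNs) are
frame-indifferent, isotropic and polyconvex, and that they approximate all
incompressible energies with these properties. Their argument imports the polyconvexity
criterion of Wiedemann and Peter and an approximation theorem for input convex networks.
This note gives a short proof that uses neither. The criterion is obtained from one
doubly stochastic $4\times4$ matrix and Jensen's inequality. The approximating network is
written down explicitly, by the same formula for ReLU and Softplus activation. Uniform
approximation on a compact set turns out to be possible exactly when the energy is
continuous on that set. Continuity is used tacitly in the original proof, and an example
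shows that finiteness alone is not enough.

\section{Introduction}

A neural network for a hyperelastic energy should obey the constraints of the theory
for all admissible weights, and it should be able to approximate every energy that obeys
them. For isotropic materials, the difficult constraint is polyconvexity. The classical
criterion of Ball \cite{ball} is only sufficient. After work by Rosakis \cite{rosakis}
and Mielke \cite{mielke}, Wiedemann and Peter \cite{wp} characterized polyconvexity by a
convex function of seven monomials in the signed singular values. CSSV-NNs \cite{g25}
are built on this characterization. Their incompressible version was introduced by
Geuken et al.\ \cite{g26}, whose main theorem is its universal approximation property
\cite[Section 5]{g26}.

The proof in \cite{g26} is brief because most of the work is done elsewhere. The link
between energies and convex functions is \cite[Theorem 1.4]{wp}, for which a conjugation
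theory for singular value polyconvex functions is developed in \cite{wp}. The
approximation is taken from \cite{huang}, where convex functions on a cube are
approximated by ReLU networks and these in turn by Softplus networks. That result then
has to be carried over to the convex hull of the network inputs.

The present note proves the theorem together with everything it depends on. The argument
is shortened in three places:
\begin{itemize}
\item No conjugation is needed. The convex representative is given by one formula and
checked by one application of Jensen's inequality. The weights come from Birkhoff's
theorem, because the 24 symmetries of the signed singular values are the 24 permutations
of the vertices of a tetrahedron.
\item No error is propagated through the layers. A chain of Softplus neurons computes a
log-sum-exp function exactly.
\item Nothing is approximated on a cube or on a convex hull. The affine pieces are
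fitted only at the given deformation states, which also gives the weakest possible
hypothesis.
\end{itemize}
The proof takes for granted only the singular value decomposition and two facts from
elementary convexity in $\R^n$: the convex hull of a compact set is compact, and a point
outside a compact convex set is strictly separated from it by a hyperplane.

Several ingredients have earlier sources. The use of entrywise products of rotations and
the statement of Lemma~\ref{lem:rot} go back to Mielke \cite{mielke}, who works with the
faces of the polytope in question. This attribution is from memory, and no priority is
claimed for the lemma or for the inequalities in its proof. Applying Birkhoff's theorem
to an entrywise product is the device of Hoffman and Wielandt \cite{hw}. Wollner et al.\
\cite{wollner} recently used $3\times3$ doubly stochastic matrices to explain Ball's
sufficient criterion; that argument requires monotonicity. Maximization over rotations is
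a standard source of invariant convex functions, see \cite{ball,dm} and, for polyconvex
approximation, \cite{schneider}. The ReLU chain and the approximation by maxima of affine
functions are used in \cite{chen,huang}. Log-sum-exp approximation of convex functions is
studied in \cite{calafiore}, and its two-argument form serves as an activation in
\cite{gammer}.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:crit} proves the polyconvexity
criterion, Section~\ref{sec:nn} constructs the networks and Section~\ref{sec:uat} proves
the approximation theorem. Section~\ref{sec:ex}, which is not part of the proof, discusses
the role of continuity.

\section{Constraints on the energy}\label{sec:def}

\subsection{The compressible and the incompressible case}
The definitions are those of \cite{g26}. Let $\R_\infty=\R\cup\{\infty\}$. An energy
$\Psi\colon\R^{3\times3}\to\R_\infty$ is \emph{frame-indifferent and isotropic} if
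$\Psi(\bs R\bs F\bs Q^\T)=\Psi(\bs F)$ for all $\bs F$ and all $\bs R,\bs Q\in\SO(3)$. It
is \emph{polyconvex} if
\[
\Psi(\bs F)=\widehat\Psi(\bs F,\cof\bs F,\det\bs F)\qquad\forall\,\bs F\in\R^{3\times3}
\]
for a convex and lower semicontinuous
$\widehat\Psi\colon\R^{3\times3}\times\R^{3\times3}\times\R\to\R_\infty$. An
incompressible energy $\Psi^\inc$ is defined on $\SL(3)=\{\bs F\mid\det\bs F=1\}$. It is
said to have one of these properties if its extension by $\infty$ has it.

\subsection{Parametrization in signed singular values}
Every matrix can be written as $\bs F=\bs R\diag(\bnu)\bs Q^\T$ with
$\bs R,\bs Q\in\SO(3)$. The entries of $\bnu\in\R^3$ are \emph{signed singular values} of
$\bs F$. The four sign vectors whose entries have product one,
\[
\bs t_1=(1,1,1),\quad \bs t_2=(1,-1,-1),\quad \bs t_3=(-1,1,-1),\quad \bs t_4=(-1,-1,1),
\]
are the vertices of a regular tetrahedron. As column vectors they satisfy
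\begin{equation}\label{eq:tetra}
\sum_{a}\bs t_a=\bs 0,\qquad \sum_{a}\bs t_a\bs t_a^\T=4\bs I .
\end{equation}
Let $\Pi_3$ be the group of the 24 matrices $\bs P=\bs B\diag(\bs t_a)$, where $\bs B$ is
a permutation matrix.

The vectors $\bnu$ belonging to a given $\bs F$ form exactly one $\Pi_3$-orbit. Indeed,
$\bs F$ determines the product $\nu_1\nu_2\nu_3$ and, up to order, the numbers $|\nu_i|$.
Conversely, $\diag(\bs P\bnu)=(\pm\bs B)\diag(\bs t_a)\diag(\bnu)(\pm\bs B)^\T$, and one
of $\pm\bs B$ is a rotation. Hence $\widetilde\Psi(\bnu)=\Psi(\diag\bnu)$ identifies
frame-indifferent, isotropic energies with $\Pi_3$-invariant functions on $\R^3$.
Incompressible energies correspond to $\Pi_3$-invariant functions $\widetilde\Psi^\inc$ on
$M=\{\bnu\mid\nu_1\nu_2\nu_3=1\}$.

Finally, put
\[
\cnu=(\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2),\qquad
m(\bnu)=(\bnu,\cnu,\nu_1\nu_2\nu_3),\qquad m^\inc(\bnu)=(\bnu,\cnu).
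\]
Then $\cof\diag(\bnu)=\diag(\cnu)$. Checking permutations and sign changes separately
gives
\begin{equation}\label{eq:equiv}
m(\bs P\bnu)=(\bs P\bnu,\bs P\cnu,\nu_1\nu_2\nu_3)\qquad\forall\,\bs P\in\Pi_3 .
\end{equation}

\section{Sufficient and necessary criterion for polyconvexity}\label{sec:crit}

\subsection{Entrywise products of rotations}

\begin{lemma}[\textbf{Entrywise product of two rotations, cf.~\cite{mielke}}]\label{lem:rot}
For $\bs R,\bs Q\in\SO(3)$, the matrix $\bs H$ with entries $H_{ij}=R_{ij}Q_{ij}$ is a
convex combination of elements of $\Pi_3$.
\end{lemma}

\begin{proof}
For $a,b\in\{1,2,3,4\}$ let
\[
S_{ab}=\tfrac14\bigl(1+\bs t_a^\T\bs H\bs t_b\bigr)
=\tfrac14\Bigl(1+\tr\bigl(\diag(\bs t_a)\,\bs R\,\diag(\bs t_b)\,\bs Q^\T\bigr)\Bigr).
\]
The matrix under the trace is a rotation, so its trace is $1+2\cos\theta\ge-1$ and
$S_{ab}\ge0$. By \eqref{eq:tetra}, all rows and columns of $\bs S$ sum to one, and
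\[
\tfrac14\sum_{a,b}S_{ab}\,\bs t_a\bs t_b^\T
=\tfrac1{16}\Bigl(\sum_a\bs t_a\bs t_a^\T\Bigr)\bs H\Bigl(\sum_b\bs t_b\bs t_b^\T\Bigr)
=\bs H .
\]
By Birkhoff's theorem (Appendix~\ref{app}), the doubly stochastic matrix $\bs S$ is a
convex combination of permutation matrices. Thus $\bs H$ is a convex combination of the
matrices $\frac14\sum_b\bs t_{\sigma(b)}\bs t_b^\T$, where $\sigma$ permutes
$\{1,2,3,4\}$.

These matrices lie in $\Pi_3$. The 24 elements of $\Pi_3$ permute the vectors $\bs t_b$,
and they do so in 24 different ways because these vectors span $\R^3$. So for each
$\sigma$ there is $\bs P\in\Pi_3$ with $\bs t_{\sigma(b)}=\bs P\bs t_b$ for all $b$, and
\eqref{eq:tetra} gives $\frac14\sum_b\bs t_{\sigma(b)}\bs t_b^\T=\bs P$.
\end{proof}

\subsection{The compressible case}

\begin{theorem}[\textbf{Criterion of Wiedemann and Peter \cite{wp}}]\label{thm:crit}
A frame-indifferent, isotropic energy $\Psi\colon\R^{3\times3}\to\R_\infty$ is polyconvex
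if and only if $\widetilde\Psi=G\circ m$ for a convex and lower semicontinuous
$G\colon\R^7\to\R_\infty$.
\end{theorem}

\begin{proof}
If $\Psi$ is polyconvex, take
$G(\bs x,\bs y,\delta)=\widehat\Psi(\diag\bs x,\diag\bs y,\delta)$.

Conversely, let $G$ be given. Write $d(\bs X)\in\R^3$ for the diagonal of a matrix $\bs X$
and define
\begin{equation}\label{eq:rep}
\widehat\Psi(\bs X,\bs Y,\delta)=\sup_{\bs R,\bs Q\in\SO(3)}
G\bigl(d(\bs R\bs X\bs Q^\T),\,d(\bs R\bs Y\bs Q^\T),\,\delta\bigr).
\end{equation}
As a supremum of convex, lower semicontinuous functions, $\widehat\Psi$ has both
properties. Since $\cof(\bs R\bs F\bs Q^\T)=\bs R(\cof\bs F)\bs Q^\T$, the energy
$\widehat\Psi(\bs F,\cof\bs F,\det\bs F)$ is frame-indifferent and isotropic. It therefore
suffices to compare it with $\Psi$ at $\bs F=\diag\bnu$.

Fix $\bs R,\bs Q$ and write $\bs H=\sum_k w_k\bs P_k$ as in Lemma~\ref{lem:rot}, with
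$\bs P_k\in\Pi_3$, $w_k>0$ and $\sum_kw_k=1$. One has
$d(\bs R\diag(\bs x)\bs Q^\T)=\bs H\bs x$ for every $\bs x\in\R^3$. By \eqref{eq:equiv},
convexity and $\Pi_3$-invariance, the corresponding term in \eqref{eq:rep} is
\[
G(\bs H\bnu,\bs H\cnu,\nu_1\nu_2\nu_3)
=G\Bigl(\sum_kw_k\,m(\bs P_k\bnu)\Bigr)
\le\sum_kw_k\,\widetilde\Psi(\bs P_k\bnu)=\widetilde\Psi(\bnu).
\]
Equality holds for $\bs R=\bs Q=\bs I$, so the supremum equals $\Psi(\diag\bnu)$.
\end{proof}

\subsection{The incompressible case}

\begin{corollary}[\textbf{Criterion for incompressibility \cite{g26}}]\label{cor:crit}
A frame-indifferent, isotropic energy $\Psi^\inc\colon\SL(3)\to\R_\infty$ is polyconvex if
and only if $\widetilde\Psi^\inc=G\circ m^\inc$ on $M$ for a convex and lower
semicontinuous $G\colon\R^6\to\R_\infty$.
\end{corollary}

\begin{proof}
As in \cite{g26}, apply Theorem~\ref{thm:crit} to the extension of $\Psi^\inc$ by
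$\infty$. To pass from $\R^7$ to $\R^6$, restrict to the hyperplane $\delta=1$. To pass
back, extend by $\infty$ off this hyperplane. Both operations preserve convexity and lower
semicontinuity.
\end{proof}

\section{Convex Signed Singular Value Neural Networks for incompressibility}\label{sec:nn}

An input convex neural network (ICNN) \cite{amos} is a function $\nn(\bs x)=z_k$ computed
by
\[
\bs z_0=\bs 0,\qquad
\bs z_{i+1}=g_i\bigl(\bs W_i^{(z)}\bs z_i+\bs W_i^{(x)}\bs x+\bs b_i\bigr),
\quad i=0,\dots,k-1,
\]
where all $\bs W_i^{(z)}$ have non-negative entries. The output activation $g_{k-1}$ is
the identity. The hidden activation $g$ is fixed throughout as either ReLU,
$g(s)=\max(s,0)$, or Softplus, $g(s)=\ln(1+e^s)$. Both are convex and non-decreasing, so
$\nn$ is convex and continuous. An \emph{inc-CSSV-NN} \cite{g26} is the average of one
ICNN on $\R^6$ over the 24 symmetric inputs:
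\begin{equation}\label{eq:net}
\widetilde\Psi^\nn(\bnu)=\frac1{24}\sum_{\bs P\in\Pi_3}\nn\bigl(m^\inc(\bs P\bnu)\bigr),
\qquad\bnu\in M .
\end{equation}
This function is $\Pi_3$-invariant. The associated energy on $\SL(3)$ is denoted by
$\Psi^\nn$.

\begin{lemma}[\textbf{A network with one neuron per layer}]\label{lem:chain}
Let $\ell_1,\dots,\ell_N$ be affine functions on $\R^n$ and let $\tau>0$. For either
activation, the ICNN
\[
z_0=0,\qquad z_i=g(z_{i-1}+\tau\ell_i-\tau\ell_{i+1})\quad(1\le i<N),\qquad
\nn=z_{N-1}/\tau+\ell_N
\]
satisfies $\max_i\ell_i\le\nn\le\max_i\ell_i+(\ln N)/\tau$.
\end{lemma}

\begin{proof}
The expression $g(u-v)+v$ equals $\max(u,v)$ for ReLU and $\ln(e^u+e^v)$ for Softplus.
Apply this successively with $u=z_{i-1}+\tau\ell_i$ and $v=\tau\ell_{i+1}$. The result is
$\nn=\max_i\ell_i$ in the first case and $\nn=\tau^{-1}\ln\sum_ie^{\tau\ell_i}$ in the
second. The last sum lies between its largest term and $N$ times that term.
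\end{proof}

\section{Universal approximation theorem for inc-CSSV-NNs}\label{sec:uat}

The theorem is proved first in signed singular values and then restated for energies. The
function $G$ is called $\Psi^\inc_{\mathrm{ssv}}$ in \cite[Theorem 7]{g26}. As there, it
may take the value $\infty$, and it need not be symmetric or lower semicontinuous.

\begin{theorem}[\textbf{Universal approximation in signed singular values}]\label{thm:uat}
Let $G\colon\R^6\to\R_\infty$ be convex and let $f=G\circ m^\inc$ be $\Pi_3$-invariant on
$M$. Let $V\subset M$ be a non-empty compact set on which $f$ is finite. Then the
following are equivalent:
\begin{enumerate}
\item[(i)] The restriction $f|_V$ is continuous.
\item[(ii)] For every $\varepsilon>0$ there is a network \eqref{eq:net} with
$\sup_{\bnu\in V}|\widetilde\Psi^\nn(\bnu)-f(\bnu)|<\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniform limits of continuous functions are continuous, so (ii) implies (i).

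Assume (i). By invariance, $f$ is finite and continuous on each of the 24 compact sets
$\bs PV$, and hence on their union. So $V$ may be taken to be $\Pi_3$-invariant. The set
\[
C=\conv\bigl\{(m^\inc(\bnu),f(\bnu))\mid\bnu\in V\bigr\}\subset\R^6\times\R
\]
is compact and lies in the epigraph of $G$. For $\bs\mu\in V$, it therefore does not
contain the point $\bs p=(m^\inc(\bs\mu),f(\bs\mu)-\varepsilon)$. Choose an affine function
$(\bs x,s)\mapsto\ell(\bs x)-cs$ that is negative on $C$ and positive at $\bs p$. Since
$\bs p+(\bs 0,\varepsilon)\in C$, one has $c>0$, and after scaling $c=1$. Thus
\[
\ell\circ m^\inc<f\ \text{ on }V,\qquad
\ell\circ m^\inc>f-\varepsilon\ \text{ at }\bs\mu .
\]
By (i), the second inequality holds on a neighborhood of $\bs\mu$ in $V$. Finitely many
such neighborhoods cover $V$, which gives affine functions $\ell_1,\dots,\ell_N$ with
\[
f-\varepsilon<\max_i\,\ell_i\circ m^\inc<f\quad\text{on }V .
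\]
Take $\nn$ from Lemma~\ref{lem:chain} with $\tau>(\ln N)/\varepsilon$. Then
$|\nn\circ m^\inc-f|<\varepsilon$ on $V$. For $\bnu\in V$, every summand in \eqref{eq:net}
thus differs from $f(\bs P\bnu)=f(\bnu)$ by less than $\varepsilon$, and so does their
average. The supremum in (ii) is attained, so it is less than $\varepsilon$ as well.
\end{proof}

\begin{corollary}[\textbf{Universal approximation of incompressible energies}]\label{cor:uat}
\leavevmode
\begin{enumerate}
\item[(a)] Every $\Psi^\nn$ is frame-indifferent, isotropic and polyconvex.
\item[(b)] Let $\Psi^\inc\colon\SL(3)\to\R_\infty$ be frame-indifferent, isotropic and
polyconvex, and let its restriction to a non-empty compact set $K\subset\SL(3)$ be finite
and continuous. For every $\varepsilon>0$ there is a network with
$\sup_K|\Psi^\nn-\Psi^\inc|<\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By \eqref{eq:equiv}, the $\Pi_3$-invariant function \eqref{eq:net} equals
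$G\circ m^\inc$ for the convex, continuous function
$G(\bs x,\bs y)=\frac1{24}\sum_{\bs P}\nn(\bs P\bs x,\bs P\bs y)$. Apply
Corollary~\ref{cor:crit}.

(b) Corollary~\ref{cor:crit} provides $G$. Let $V$ consist of all signed singular value
vectors of matrices in $K$. The triples $(\bs R,\bnu,\bs Q)$ with
$\bs R\diag(\bnu)\bs Q^\T\in K$ form a compact set, and the graph of
$\widetilde\Psi^\inc|_V$ is a continuous image of it. A function with compact graph has a
compact domain and is continuous. Apply Theorem~\ref{thm:uat}.
\end{proof}

Part (b) uses only the first line of the proof of Theorem~\ref{thm:crit}.
Lemma~\ref{lem:rot} is needed for part (a) alone.

\begin{remark}
The implementation in \cite{g26} sets $\bs W^{(x)}_{k-1}=\bs 0$. This is achieved by
appending a constant smaller than $\min_Vf$ as the last of the functions $\ell_i$.
\end{remark}

\begin{remark}
The equation $\nu_1\nu_2\nu_3=1$ plays no role in the proof of Theorem~\ref{thm:uat}.
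Replacing $m^\inc$, $M$, $\R^6$ and Corollary~\ref{cor:crit} by $m$, $\R^3$, $\R^7$ and
Theorem~\ref{thm:crit} proves both results of this section for the compressible CSSV-NNs
of \cite{g25}.
\end{remark}

\section{Examples concerning continuity}\label{sec:ex}

Condition (i) is not written in \cite[Theorem 7]{g26}. It enters the proof there through
\cite[Lemma 6]{g26}, in which a finite convex function on a compact convex set is taken to
be continuous. That proof thus uses continuity of $G$ on $\conv m^\inc(\Pi_3V)$, which
implies (i). Since (i) is also necessary, Theorem~\ref{thm:uat} covers every case in which
the conclusion of \cite[Theorem 7]{g26} is true.

\subsection{Finite-valued energies}
A convex function is continuous in the interior of the set where it is finite. So (i) is
automatic if $G$ is finite near $m^\inc(V)$, as for the Neo--Hooke, Mooney--Rivlin, Gent
and Arruda--Boyce models.

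It is also automatic whenever $f$ is finite on all of $M$, because
$\conv m^\inc(M)=\R^6$. Otherwise this convex set would lie in a half-space, and some
$L(\bnu)=\bs\alpha\cdot\bnu+\bs\beta\cdot\cnu$ with $(\bs\alpha,\bs\beta)\ne\bs0$ would be
bounded above on $M$. By \eqref{eq:tetra} and \eqref{eq:equiv},
$\sum_{\bs P}L(\bs P\bnu)=0$, so $L$ would be bounded below as well. Now
\[
L(s^2,s^{-1},s^{-1})=\alpha_1s^2+(\beta_2+\beta_3)s+(\alpha_2+\alpha_3)s^{-1}+\beta_1s^{-2},
\qquad s>0,
\]
forces $\alpha_1=\beta_1=0$. The other coefficients vanish in the same way, a
contradiction. For real-valued energies on $\SL(3)$, Corollary~\ref{cor:uat}(b) therefore
holds on every compact set without a continuity assumption.

\subsection{A polyconvex energy that is finite but unbounded on a compact set}
In general, (i) cannot be omitted. The function $\phi(r,s)=\sup_{c\in\R}(2cr-c^2s)$ is
convex and lower semicontinuous. It equals $r^2/s$ for $s>0$, and $\phi(0,0)=0$. Put
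\[
G(\bs x,\bs y)=\max_{\bs P\in\Pi_3}
\phi\bigl((\bs P\bs x)_1-(\bs P\bs x)_2,\;4-(\bs P\bs x)_3\bigr).
\]
Then $G$ is convex and lower semicontinuous, and $f=G\circ m^\inc$ is $\Pi_3$-invariant.
Let $V\subset M$ be the compact arc of points $\bnu(t)$, $0\le t\le1$, with positive
entries and
\[
\nu_3=4-t^3,\qquad\nu_1-\nu_2=t,\qquad\nu_1\nu_2=1/\nu_3 .
\]
For $t>0$ all entries lie in $(0,4)$, so $f(\bnu(t))$ is finite. At
$\bnu(0)=(\frac12,\frac12,4)$, the second argument of $\phi$ is positive unless
$\bs P\bnu(0)$ is $(\frac12,\frac12,4)$ or $(-\frac12,-\frac12,4)$. In these two cases
both arguments vanish. Hence $f$ is finite on $V$. However,
$f(\bnu(t))\ge\phi(t,t^3)=1/t$ for $t>0$, so no continuous function approximates $f$
uniformly on $V$.

\section{Conclusion}

The inc-CSSV-NNs are polyconvex because the trace of a rotation is at least $-1$. This
makes one $4\times4$ matrix doubly stochastic, and Jensen's inequality then verifies the
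representative \eqref{eq:rep}. They are universal because a chain of single neurons
computes the maximum, or the log-sum-exp, of finitely many affine minorants. Both
arguments apply to compressible materials as well. The approximation concerns energy
values, as in \cite{g26}, and the depth of the network is allowed to grow with the
accuracy.

\begin{thebibliography}{99}\small

\bibitem{amos} B.~Amos, L.~Xu, J.~Z.~Kolter (2017). Input convex neural networks.
\emph{Proc.\ ICML}, PMLR 70, 146--155.

\bibitem{ball} J.~M.~Ball (1976). Convexity conditions and existence theorems in nonlinear
elasticity. \emph{Arch.\ Ration.\ Mech.\ Anal.} 63, 337--403.

\bibitem{birkhoff} G.~Birkhoff (1946). Tres observaciones sobre el \'algebra lineal.
\emph{Univ.\ Nac.\ Tucum\'an Rev.\ Ser.\ A} 5, 147--151.

\bibitem{calafiore} G.~C.~Calafiore, S.~Gaubert, C.~Possieri (2020). Log-sum-exp neural
networks and posynomial models for convex and log-log-convex data. \emph{IEEE Trans.\
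Neural Netw.\ Learn.\ Syst.} 31. arXiv:1806.07850.

\bibitem{chen} Y.~Chen, Y.~Shi, B.~Zhang (2019). Optimal control via neural networks: a
convex approach. \emph{Proc.\ ICLR}. arXiv:1805.11835.

\bibitem{dm} B.~Dacorogna, P.~Mar\'echal (2007). Convex $SO(N)\times SO(n)$-invariant
functions and refinements of von Neumann's inequality. \emph{Ann.\ Fac.\ Sci.\ Toulouse
Math.} 16, 71--89.

\bibitem{gammer} F.~Gammer (2026). Universal neural network approximation of symmetric
polyconvex energies and envelopes. arXiv:2610.32598.

\bibitem{g25} G.-L.~Geuken, P.~Kurzeja, D.~Wiedemann, J.~Mosler (2025). A novel neural
network for isotropic polyconvex hyperelasticity satisfying the universal approximation
theorem. \emph{J.\ Mech.\ Phys.\ Solids}.

\bibitem{g26} G.-L.~Geuken, P.~Kurzeja, D.~Wiedemann, M.~Zlati\'c, M.~\v{C}ana\dj{}ija,
J.~Mosler (2026). Modeling isotropic polyconvex hyperelasticity by neural networks --
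sufficient and necessary criteria for compressible and incompressible materials.
arXiv:2603.27351.

\bibitem{hw} A.~J.~Hoffman, H.~W.~Wielandt (1953). The variation of the spectrum of a
normal matrix. \emph{Duke Math.\ J.} 20, 37--39.

\bibitem{huang} C.-W.~Huang, R.~T.~Q.~Chen, C.~Tsirigotis, A.~Courville (2021). Convex
potential flows: universal probability distributions with optimal transport and convex
optimization. \emph{Proc.\ ICLR}.

\bibitem{mielke} A.~Mielke (2005). Necessary and sufficient conditions for polyconvexity
of isotropic functions. \emph{J.\ Convex Anal.} 12, 291--314.

\bibitem{rosakis} P.~Rosakis (1997). Characterization of convex isotropic functions.
\emph{J.\ Elasticity} 49, 257--267.

\bibitem{schneider} M.~Schneider (2026). Procrustes atoms: structure-preserving
approximation of objective polyconvex hyperelasticity. arXiv:2612.12586.

\bibitem{wp} D.~Wiedemann, M.~A.~Peter (2026). Characterization of polyconvex isotropic
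functions. \emph{Calc.\ Var.\ Partial Differential Equations} 65, 115. arXiv:2304.08385.

\bibitem{wollner} M.~P.~Wollner, D.~K.~Klein, H.~Baaser, G.~A.~Holzapfel, P.~Neff (2026).
Concurrent enforcement of polyconvexity and true-stress--true-strain monotonicity in
incompressible isotropic hyperelasticity: application to neural network constitutive
models. \emph{J.\ Mech.\ Phys.\ Solids}, 106814. arXiv:2605.20031.

\end{thebibliography}

\appendix
\section{Proof of Birkhoff's theorem}\label{app}

The theorem \cite{birkhoff} states that a square matrix $\bs S$ with non-negative entries
and all row and column sums equal to one is a convex combination of permutation matrices.
The textbook proof is included for completeness.

\begin{proof}
Use induction on the number of non-zero entries. If all entries are $0$ or $1$, then
$\bs S$ is a permutation matrix. Otherwise, join row $a$ to column $b$ whenever
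$0<S_{ab}<1$. A row or column with one such entry has a second one, so this bipartite
graph contains a cycle, necessarily of even length. Let $\bs D$ have the entries $+1$ and
$-1$ alternately along the cycle and $0$ elsewhere. Its row and column sums vanish. The
numbers $s$ for which $\bs S+s\bs D$ has non-negative entries form a compact interval with
$0$ in its interior. The two endpoints give doubly stochastic matrices with fewer non-zero
entries, and $\bs S$ is a convex combination of these two.
\end{proof}

\end{document}
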